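# Optimal Latency and Bias of Constrained Decoding for Every Constraint Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often required to produce an item from a fixed list, such as an entity name or a product identifier. Masking invalid tokens distorts the output distribution, and the usual corrections generate several candidates, one token per forward pass. This paper determines how much time the correction requires on parallel hardware. For every finite constraint set, every batch and token capacity, and every lower bound $z<1$ on the probability of a valid output, we give an exactly unbiased decoder whose worst-case expected latency is within a universal constant of the best possible. For shorter deadlines that still allow a few candidates to be generated, we show that the smallest worst-case KL bias is the logarithm of the factor by which the hardware is too small. This holds up to an additive constant and a constant factor in the deadline. Both quantities are computed from the prefix tree in nearly linear time. Over all lists of $N$ items, with $B$ sequences per forward pass, the optimal number of passes is $\Theta\big(1+\ln(1+Nz)/\ln(1+Bz)\big)$.

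## 1 INTRODUCTION

Large language models (LLMs) now serve as retrievers and recommenders, where an answer is useful only if it names an entry of a catalog (De Cao et al., 2021). The standard way to enforce this is to store the catalog in a prefix tree, or *trie*, and to mask every token that would leave it.

Ye et al. (2025) identified two defects of this practice: its output is biased relative to the model conditioned on validity, and it suits parallel hardware poorly. Their algorithm DISC removes the bias with $O(1/Z)$ candidates in expectation, where $Z$ is the probability that the unconstrained model produces a valid output. Their subroutine PPV moves the validity check to the GPU. Later work has reduced the number of rejected candidates (Parys et al., 2026) and made the check very cheap (Su et al., 2026).

These results leave the underlying question open. *For a given catalog on given hardware, how fast can unbiased decoding be, and how much bias must a faster decoder accept?* Counting candidates does not answer it. The catalog is known in advance, and one forward pass can score many positions of many sequences. A decoder may therefore evaluate whole regions of the trie before it knows where the model will go, and the benefit depends on the shape of the trie.

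We answer both questions for every finite catalog, against all adaptive randomized decoders with black-box access to the model. The answers come from repeatedly deleting the subtrees of the trie that are cheap to evaluate. This process tells the decoder what to evaluate, and it also tells an adversary where to hide the valid probability mass.

Our contributions are as follows.

1. We prove lower bounds on latency and bias for every constraint set and every decoder (Theorem 2.1).
2. We give an exactly unbiased decoder that matches the latency bound without knowing $Z$ (Theorem 3.1).
3. We give a decoder with a hard deadline that matches the bias bound (Theorem 3.2).
4. We evaluate the worst case in closed form, and show that constant-factor extra work brings the number of passes within a factor $1+\varepsilon$ of optimal, up to rounding (Section 4).

## 2 PROBLEM DEFINITION

This section fixes the cost model, defines two quantities attached to a trie, and states the lower bounds.

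### 2.1 Notations and Background

Let $\mathcal V$ be a finite vocabulary with at least two tokens, and let $\texttt{EOK}$ be a separate end-of-keyword symbol. We write $u\preceq v$ if $u$ is a prefix of $v$, allowing equality. For a finite $U\subset\mathcal V^*$, put $U(v)=\{u\in U:v\preceq u\}$. The *leaves* of $U$ are its $\preceq$-maximal elements. Their number $w(U)$ is also the largest size of a pairwise incomparable subset of $U$.

**Set constraints.** The constraint is a set $\mathcal S\subset\mathcal V^*$ of $N\ge2$ *keywords*, the longest of length $\ell$. Its trie $T$ is the set of all prefixes of keywords.

**Language models.** A model $L$, with its prompt included, assigns to each $v\in\mathcal V^*$ a distribution $L(\cdot\mid v)$ on $\mathcal V\cup\{\texttt{EOK}\}$. Let $P(v)$ be the product of these conditional probabilities along a string $v$. The valid mass and the target distribution are
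$$Z=\sum_{x\in\mathcal S}P(x\,\texttt{EOK}),\qquad P_{\mathcal S}(x)=P(x\,\texttt{EOK})/Z .$$
In the notation of Ye et al., $Z=1-p_b$. A *generation* is an unconstrained sample from $L$, stopped when it emits $\texttt{EOK}$ or leaves $T$. It is *valid* if it is a keyword followed by $\texttt{EOK}$.

**Forward passes.** A pass *evaluates* a finite set $Q$ of new prefixes, revealing $L(\cdot\mid v)$ for each $v\in Q$. As with tree attention and a key–value cache, the set of all evaluated prefixes must remain prefix-closed. The pass processes $w(Q)$ sequences and $|Q|$ new tokens. Its *work* is
$$c(Q)=\alpha\,w(Q)+\beta\,|Q|,\qquad \alpha=1/B,\quad\beta=1/W,$$
and its *latency* is $1+c(Q)$. Here $B$ is the batch capacity and $W$ is the token capacity. Either may be infinite, provided $\sigma=\alpha+\beta>0$. For example, when $W=\infty$ and $B$ is an integer, optimal latency is within a factor two of the optimal number of passes of at most $B$ sequences each.

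The function $c$ is monotone and subadditive. It is additive on sets whose elements are mutually incomparable. Scoring any one keyword takes latency at most $\tau_0=1+\alpha+\beta(\ell+1)$.

**Decoders.** A decoder knows $\mathcal S$, learns about $L$ only through adaptively chosen passes, and returns a keyword with some distribution $\hat P$. Other computation and randomness are free. Its work and latency are summed over its passes. It is *unbiased* if $\hat P=P_{\mathcal S}$ for every model with $Z>0$. It has *deadline* $\tau$ if its latency never exceeds $\tau$. The *frontier* is the set of $\preceq$-minimal unevaluated nodes of $T$.

### 2.2 Work and Latency of a Trie

For a block size $\lambda\in\{2\sigma,4\sigma,8\sigma,\dots\}$, define
$$T^\lambda_0=T,\qquad T^\lambda_{j+1}=\{v\in T^\lambda_j:\ c(T^\lambda_j(v))>\lambda\}.$$
We omit $\lambda$ when it is clear. Each $T_j$ is prefix-closed, and no leaf of $T_j$ lies in $T_{j+1}$. A node $v\in T_j\setminus T_{j+1}$ has *level* $j$, and its *block* is $T_j(v)$. The block has work at most $\lambda$, and every descendant of $v$ outside it has smaller level.

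A *layout* is a pair $(\lambda,h)$ with $h\ge0$ an integer. It describes a way to follow $k$ generations: evaluate the *crown* $T_h$ once, then spend $h$ passes evaluating one block per generation. For real $k\ge1$ and $R\ge0$, define
$$\Gamma(k,R)=\min_{\lambda,\ h\le R}\big[c(T^\lambda_h)+k\lambda h\big],\qquad \Lambda(k)=\min_{\lambda,\,h}\big[1+h+c(T^\lambda_h)+k\lambda h\big].$$
For $z\in(0,1]$, put
$$\Psi_z(\tau)=\ln\Big(1+\frac{\Gamma(1/z,\tau)}{\tau}\Big).$$
The ratio $\Gamma(1/z,\tau)/\tau$ is the factor by which $B$ and $W$ would have to grow for the work of following $1/z$ generations to fit in time $\tau$.

Both $\Gamma$ and $\Lambda$ are minima of affine functions of $k$ with nonnegative coefficients. They are therefore concave and nondecreasing in $k$, and multiplying $k$ by $a\ge1$ multiplies them by at most $a$. Moreover,
$$\Lambda(k)\le1+R+\Gamma(k,R),\qquad \tau_0\le\Lambda(1)\le2(\ell+1)(1+\sigma).\tag{1}$$
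The lower bound on $\Lambda(1)$ holds because a longest path is covered by the crown and $h$ blocks. The upper bound uses the layout $(2\sigma,\ell+1)$. Thus $\Lambda(1)$ is at most twice the time needed to generate a longest keyword token by token.

### 2.3 Unavoidable Latency and Bias

Layouts are a very special kind of strategy. The next theorem shows that no other strategy is substantially better.

**Theorem 2.1.** *Fix any $\mathcal S$, $B$, $W$ and $z\in(0,1]$.*

*(a) If $z<1$, the worst-case expected latency of every unbiased decoder over models with $Z\ge z$ is at least $\Lambda(1/z)/82$.*

*(b) For every decoder with deadline $\tau$, some model with $Z\ge z$ has*
$$\mathrm{TV}(P_{\mathcal S},\hat P)\ge1-\frac{24(\tau+\tau_0)}{\Lambda(1/z)} .$$

*(c) For every decoder with deadline $\tau\ge\tau_0$, some model with $Z\ge z$ has*
$$\mathrm{KL}(P_{\mathcal S}\,\|\,\hat P)\ge\Psi_z(4\tau)-\ln10 .$$

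All proofs are in the appendix. The lower bound of Ye et al. concerns token masking on one constructed set. Theorem 2.1 applies to every set and every decoder.

## 3 METHOD

This section gives two decoders that match these bounds.

### 3.1 Block Race Decoding (BRD)

Imagine independent generations arriving at the times of a rate-one Poisson process. Let $\mathrm{key}(v)$ be the arrival time of the first one that begins with $v$, or $\infty$ if there is none. The keyword minimizing $\mathrm{key}(x\,\texttt{EOK})$ is the first valid generation, so it has distribution $P_{\mathcal S}$.

Keys can be sampled from the root downward, as in Maddison et al. (2014). The root has a standard exponential key. When $v$ is evaluated, draw $a\sim L(\cdot\mid v)$ and set $\mathrm{key}(va)=\mathrm{key}(v)$. For each other symbol $b$, set $\mathrm{key}(vb)=\mathrm{key}(v)+E_b/P(vb)$, with fresh standard exponentials $E_b$. This is correct because the first generation through $v$ continues according to $L$, while later ones enter the children of $v$ by independent Poisson processes.

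BRD is a beam search on these keys whose steps are blocks.

> **Algorithm 1: Block Race Decoding**
>
> For stages $i=0,1,2,\dots$:
> 1. Let $k$ be the largest integer at most $N$ with $\Lambda(k)\le2^i\Lambda(1)$. Let $(\lambda,h)$ attain $\Lambda(k)$.
> 2. Evaluate the unevaluated part of $T_h$ in one pass.
> 3. Repeat $h$ times: in one pass, evaluate the blocks of the $k$ frontier nodes with smallest keys, or of all frontier nodes if there are fewer.
> 4. Among evaluated keywords, let $x$ minimize $\mathrm{key}(x\,\texttt{EOK})$. If $x$ exists and this key is smaller than every frontier key, return $x$.

**Trie preparation.** For each $\lambda$, one bottom-up traversal finds all levels. A leaf has level $0$ and block work $\sigma$. At another node $v$, let $j$ be the largest level of a child. Then $c(T_j(v))$ is $\beta$ plus the total block work of the children of level $j$. If this is at most $\lambda$, then $v$ has level $j$. Otherwise it has level $j+1$ and block $\{v\}$. Since $c(T)\le\sigma|T|$, only $O(\log|T|)$ block sizes matter. All layouts are thus found in $O(|T|\log|T|)$ time, once for all prompts.

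**Theoretical analysis.** Let $H$ be the set of nodes of $T$ whose key is at most the winning key. Let $\kappa=\mathbb E\,w(H)$, the expected number of distinct branches visited up to the first valid generation.

**Theorem 3.1.** *BRD is unbiased. On every model with $Z>0$, its expected latency is at most*
$$4\Lambda(\kappa)\le4\Lambda(1/Z).$$

By Theorem 2.1(a), this one decoder is optimal up to a universal constant for all $z<1$ simultaneously. By part (b), even tolerating total variation error $0.99$ saves only a constant factor, apart from the time to score one keyword.

### 3.2 Pilot-Guided Sampling (PGS)

Under a short deadline, a decoder can afford only part of the crown and only some of the $1/z$ generations. Subsampling both independently multiplies the two losses when the generations cluster in one part of the crown. PGS avoids this by running one *pilot* generation, which tends to find such a cluster.

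The crown is divided as follows. Put $C=T_h\cup\{\text{root}\}$ and list its leaves $u_1,u_2,\dots$ lexicographically. Let $I_i$ be the set of prefixes of $u_i$ that are not prefixes of an earlier leaf. For $a=1,\dots,g$, where $g=\lceil c(C)/\tau\rceil$, let $G_a$ be the union of those $I_i$ for which
$$c(I_1)+\dots+c(I_i)\in\big((a-1)\tau,\ a\tau\big].$$
A generation *belongs to group $a$* if its longest prefix in $C$ lies in $G_a$.

> **Algorithm 2: Pilot-Guided Sampling**
>
> Input: $z$ and $\tau\ge\Lambda(1)$. Let $(\lambda,h)$ attain $\Gamma(1/z,\tau)$.
> 1. Draw a pilot generation using a layout that attains $\Lambda(1)$.
> 2. If $\lambda h>\tau$, return the pilot if it is valid, and an arbitrary keyword otherwise.
> 3. With probability $1/2$, let $a$ be the pilot's group. Otherwise choose $a$ uniformly.
> 4. Evaluate $G_a$ and all its prefixes in one pass.
> 5. Put $n=\lfloor\tau/(\lambda h)\rfloor$ if $h\ge1$, and $n=\lceil1/z\rceil$ if $h=0$. If group $a$ has positive probability, draw $n$ independent generations conditioned on belonging to it, advancing each by one block per pass.
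> 6. Return the valid one of lowest index, or an arbitrary keyword if there is none.

**Theoretical analysis.** The guarantee holds for each keyword separately.

**Theorem 3.2.** *PGS has deadline $5\tau$. For every model with $Z\ge z$ and every $x\in\mathcal S$,*
$$P_{\mathcal S}(x)\le4\Big(1+\frac{\Gamma(1/z,\tau)}{\tau}\Big)\hat P(x).$$
*Consequently, let $\mathrm{Bias}_z(\tau)$ be the infimum, over decoders with deadline $\tau$, of $\sup_{L:Z\ge z}\mathrm{KL}(P_{\mathcal S}\|\hat P)$. For every constraint set and every $\tau\ge5\Lambda(1)$,*
$$\Psi_z(4\tau)-\ln10\ \le\ \mathrm{Bias}_z(\tau)\ \le\ \Psi_z(\tau/5)+\ln4 .$$

## 4 CONSEQUENCES

### 4.1 Worst-Case Constraint Sets

**Theorem 4.1.** *Let $1\le k\le N$, $\ell\ge2\log_2N$ and $d=\log_2(2N/k)$. Over sets of at most $N$ keywords of length at most $\ell$,*
$$\max_{\mathcal S}\Lambda(k)=\Theta\Big(1+\frac{d}{\log_2(1+y)}\Big),\qquad \frac1y=k\Big(\frac1B+\frac{\ell}{Wd}\Big).$$
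*If $W=\infty$ and $\tau\ge1$, then $\max_{\mathcal S}\Gamma(k,\tau)/\tau$ is $\Omega\big(\tfrac kB(2^{d/(4\tau)}-1)\big)$ and $O\big(\tfrac kB(2^{2d/\tau}-1)\big)$. All implied constants are universal.*

Take $W=\infty$ and $k=1/z$ with $z<1$. The optimal worst-case number of passes of $B$ sequences is then
$$\Theta\Big(1+\frac{\ln(1+Nz)}{\ln(1+Bz)}\Big).$$
For $z<1/N$, this follows from $\Lambda(N)\le\Lambda(1/z)\le1+N/B$. The formula moves from $B$-ary search when $z$ is constant to exhaustive scoring when $z$ is tiny. It does not involve the keyword length.

**Comparison with token-by-token decoders.** DISC, adaptive rejection sampling and particle methods extend each candidate by one token per pass. Consider $\mathcal S=\{1^i0:0\le i<N\}$ with $W=\infty$. These methods need $\Omega(N)$ passes on a model that favors the longest keyword. For $\lambda=2/B$, the tree $T_1$ is contained in one path, so $\Lambda(1/Z)\le2+(1+2/Z)/B$. BRD therefore has constant expected latency whenever $B\ge1/Z$.

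### 4.2 Nearly Optimal Number of Passes

The constant-factor loss can be moved from sequential passes to parallel work.

**Theorem 4.2.** *Suppose a decoder evaluates the keyword it returns, uses at most $R$ passes and work $\omega$, and has total variation error at most $1/2$ whenever $Z\ge z$. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Then one stage of BRD, with a suitable layout and beam size, has error at most $\delta$ whenever $Z\ge z$. It uses at most $\lceil(1+\varepsilon)R\rceil$ passes and work $O(\omega\,\varepsilon^{-1}\ln(1/\delta))$.*

## 5 RELATED WORKS

**Constrained decoding.** The bias of masking can be corrected by learning from earlier samples (Park et al., 2024; Parys et al., 2026), by rejection and resampling (Ye et al., 2025), or by particles (Lipkin et al., 2025; Dang et al., 2026). Wu et al. (2025) prove error lower bounds for stepwise constraints in retrieval. Botta et al. (2025) and Pachet and Roy (2026) prove query and computational hardness for constructed constraints. These results do not give the optimal parallel cost for a given set. Accelerator tries (Su et al., 2026) reduce the cost of masking, which we treat as free.

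**Speculative decoding and generative retrieval.** Evaluating many positions in one pass is the basis of speculative decoding (Leviathan et al., 2023; Miao et al., 2024). The closest work is SIDECAR (Chaudhari, 2026), which certifies the top items of a locally normalized model under pass and token budgets. Its frontier test is the analogue of our step 4. Its worst-case plans descend one depth per pass and then evaluate entire remaining subtrees. On a complete binary trie of depth $\ell$, such plans give a bound of $\ell-O(\log W)$ passes, whereas blocks follow a bounded number of paths in $O(1+\ell/\log W)$. Our random keys come from A\* sampling (Maddison et al., 2014), and beam search on such keys is due to Kool et al. (2019).

**Tree layout.** Our pruning is a weighted variant of Horton–Strahler pruning, and bottom-up blocking for one search is classical (Clark and Munro, 1996). For $k=1$ and $B=\infty$, the expression in Theorem 4.1 is the external-memory bound of Demaine et al. (2004), and its proof follows their counting argument and construction in spirit. Gerbner and Keszegh (2011) study parallel queries for one hidden path. To our knowledge, the randomized lower bound for many paths in an arbitrary trie, and the resulting characterizations of latency and bias, are new.

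## 6 DISCUSSION & CONCLUSION

The theorems do not require an explicit list. The level and block work of a node depend only on its valid suffixes, so the preparation also runs on an acyclic deterministic automaton. This covers regular formats with a length limit.

The results have several limits. Optimality holds for each constraint set, but in the worst case over black-box models, so a good draft model may help on typical prompts. PGS needs $z$, and we prove no matching upper bound for deadlines below $5\Lambda(1)$. Cache memory is not charged. We report no experiments, and the constants are too large to predict wall-clock gains for short identifiers.

Within this model, the latency of unbiased decoding and the bias forced by a deadline are both determined, up to universal constants, by one pruning process on the trie.

## References

- Botta, E., et al. (2025). On the query complexity of verifier-assisted language generation. *ICML*.
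- Chaudhari, H. A. (2026). Speculative decoding for Semantic-ID-based generative recommendations. arXiv:2611.32855.
- Clark, D. R., and Munro, J. I. (1996). Efficient suffix trees on secondary storage. *SODA*.
- Dang, M., et al. (2026). Mitigating bias in locally constrained decoding via tractable proposals. arXiv:2606.01926.
- De Cao, N., Izacard, G., Riedel, S., and Petroni, F. (2021). Autoregressive entity retrieval. *ICLR*.
- Demaine, E. D., Iacono, J., and Langerman, S. (2004). Worst-case optimal tree layout in external memory. arXiv:cs/0410048.
- Gerbner, D., and Keszegh, B. (2011). Path-search in the pyramid and in other graphs. arXiv:1104.5098.
- Kool, W., van Hoof, H., and Welling, M. (2019). Stochastic beams and where to find them. *ICML*.
- Leviathan, Y., Kalman, M., and Matias, Y. (2023). Fast inference from transformers via speculative decoding. *ICML*.
- Lipkin, B., et al. (2025). Fast controlled generation from language models with adaptive weighted rejection sampling. *COLM*.
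- Maddison, C. J., Tarlow, D., and Minka, T. (2014). A\* sampling. *NeurIPS*.
- Miao, X., et al. (2024). SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. *ASPLOS*.
- Pachet, F., and Roy, P. (2026). Hidden biases in conditioning autoregressive models. arXiv:2604.07855.
- Park, K., et al. (2024). Grammar-aligned decoding. *NeurIPS*.
- Parys, P., Vaidya, S., Berg-Kirkpatrick, T., and D'Antoni, L. (2026). Constrained adaptive rejection sampling. *ICML*. arXiv:2510.01902.
- Su, Z., et al. (2026). Vectorizing the trie: Efficient constrained decoding for LLM-based generative retrieval on accelerators. arXiv:2602.22647.
- Wu, S., et al. (2025). Constrained auto-regressive decoding constrains generative retrieval. arXiv:2504.09935.
- Ye, H., Jain, H., You, C., Suresh, A. T., Lin, H., Zou, J., and Yu, F. (2025). Efficient and asymptotically unbiased constrained decoding for large language models. *AISTATS*. arXiv:2504.09135.

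## A Proofs of Theorems

We first prove two lemmas used throughout.

**Lemma A.1.** *Fix a layout $(\lambda,h)$ and a prefix-closed $H\subseteq T$ such that $H\cap T_h$ is evaluated. If each subsequent pass evaluates the blocks of all frontier nodes in $H$, then $H$ is evaluated after $h$ passes. At any time, at most $w(H)$ frontier nodes lie in $H$.*

*Proof.* Initially, frontier nodes in $H$ have level less than $h$. A frontier node $u\in H$ after a pass descends from a node $v$ that was on the frontier before the pass, and $v\in H$. Since $u$ lies outside the block of $v$, it has smaller level. So the largest level drops with each pass. The last claim holds because frontier nodes are pairwise incomparable. ∎

A *subtree* is a finite set $X$ with a $\preceq$-least element that contains every node between that element and any other of its elements. List its leaves $u_1,u_2,\dots$ lexicographically. Let $I_i$ consist of the nodes of $X$ that are prefixes of $u_i$ but of no earlier leaf. These $w(X)$ nonempty paths partition $X$, so $\sum_ic(I_i)=c(X)$. Hence
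$$\pi_X(u_i)=c(I_i)/c(X)$$
is a probability distribution on the leaves of $X$.

**Lemma A.2.** *For every prefix-closed set $E$, we have $\Pr_{u\sim\pi_X}[u\in E]\le c(E\cap X)/c(X)$.*

*Proof.* Let $J=\{i:u_i\in E\}$. Then $E\cap X$ contains $|J|$ incomparable nodes and the disjoint paths $I_i$, $i\in J$. Thus $c(E\cap X)\ge\sum_{i\in J}(\alpha+\beta|I_i|)=\sum_{i\in J}c(I_i)$. ∎

### A.1 Proof of Theorem 3.1

**The output is the winner.** Keys do not decrease along a path, and every unevaluated keyword extends a frontier node. So if the test in step 4 succeeds, $x$ minimizes $\mathrm{key}(x\,\texttt{EOK})$ over all of $\mathcal S$.

**A stage with $k\ge w(H)$ succeeds.** The set $H$ is prefix-closed, and its nodes have smaller keys than all other nodes of $T$. Step 3 therefore selects every frontier node in $H$. By Lemma A.1, all of $H$ is evaluated at the end of the stage. The winner lies in $H$, and every remaining frontier key exceeds the winning key.

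**Latency.** Stage $i$ has latency at most $1+c(T_h)+h(1+k\lambda)=\Lambda(k)\le2^i\Lambda(1)$. Since $1\le w(H)\le N$, the algorithm stops no later than the first stage $i$ with $2^i\Lambda(1)\ge\Lambda(w(H))$. For this stage $2^i\Lambda(1)\le2\Lambda(w(H))$, so the total latency is at most $4\Lambda(w(H))$. In particular the algorithm always returns the winner, which has distribution $P_{\mathcal S}$. Jensen's inequality bounds the expected latency by $4\Lambda(\kappa)$.

Finally, distinct leaves of $H$ are prefixes of distinct generations that arrive no later than the first valid one. The number of such generations is geometric with mean $1/Z$, so $\kappa\le1/Z$. ∎

### A.2 Proof of Theorem 3.2

**Latency.** Apply Lemma A.1 to the prefixes of the pilot in $T$, drawing its tokens as their distributions are revealed. The pilot takes latency at most $\Lambda(1)\le\tau$.

Each $c(I_i)\le\tau_0-1<\tau$, so no group is empty. Let $I_i$ be the first path of $G_a$. The other paths of $G_a$ have total work less than $\tau$. A node outside $G_a$ that is a prefix of a node of $G_a$ is a prefix of both a leaf before $u_i$ and a leaf at or after $u_i$. By lexicographic order, it is a prefix of $u_i$. Step 4 therefore has latency at most $1+(\tau_0-1)+\tau\le2\tau$.

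After step 4, the decoder knows $P(vb)$ for each $v\in G_a$ and each symbol $b$ with $vb\notin C$. These numbers sum to the probability $\mu_a$ of group $a$. A conditioned generation is obtained by drawing $vb$ with probability $P(vb)/\mu_a$ and continuing with $L$. All its prefixes in $T_h$ are already evaluated. By Lemma A.1, step 5 has latency at most $h(1+n\lambda)\le2\tau$. The total is at most $5\tau$.

**Bias.** Write $\Gamma=c(T_h)+\lambda h/z$, and fix $x$ with $p_x=P(x\,\texttt{EOK})>0$. If $\lambda h>\tau$, then $\hat P(x)\ge p_x$, so $P_{\mathcal S}(x)/\hat P(x)\le1/z\le\Gamma/\tau$.

Otherwise let $a$ be the group of $x\,\texttt{EOK}$. Let $Z_a\le Z$ be the probability that a generation is valid and belongs to this group. The group is selected with probability $\nu_a=(\mu_a+1/g)/2$. Using $(1-q)^n\le1/(1+nq)$,
$$\hat P(x)\ \ge\ \nu_a\Big(1-\big(1-Z_a/\mu_a\big)^n\Big)\frac{p_x}{Z_a}\ \ge\ \frac{\nu_a\,p_x}{\mu_a/n+Z_a}.$$
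Since $\nu_a\ge\mu_a/2$ and $\nu_a\ge1/(2g)$,
$$\frac{P_{\mathcal S}(x)}{\hat P(x)}\le\frac{\mu_a/n+Z}{Z\nu_a}\le\frac2{nz}+2g .$$
Here $g\le1+c(T_h)/\tau$; if $T_h$ is empty, this holds because $c(C)=\sigma\le\tau$. If $h\ge1$, then $1/n\le2\lambda h/\tau$. If $h=0$, then $nz\ge1$. In both cases the ratio is at most $4(1+\Gamma/\tau)$.

Taking logarithms and averaging over $P_{\mathcal S}$ gives $\mathrm{KL}\le\Psi_z(\tau)+\ln4$. The bounds on $\mathrm{Bias}_z$ follow by running PGS with $\tau/5$ and applying Theorem 2.1(c). ∎

### A.3 Proof of Theorem 2.1

We hide one valid keyword among decoys. One construction forces the decoder to pay for the crown, and another forces it to pay for the blocks. We then find a layout to which both apply.

**Needle models.** Let $y_1,\dots,y_n$ be distinct leaves of $T$, and fix $b\in\mathcal V$. The *reference model* $L_0$ is uniform on the invalid strings $y_i\,b\,\texttt{EOK}$, and emits $\texttt{EOK}$ at every prefix of probability zero. The *needle model* $L_s$ differs from $L_0$ only at $y_s$, where it emits $\texttt{EOK}$. Leaves of $T$ are keywords, so $L_s$ has $Z=1/n$, and its $P_{\mathcal S}$ is concentrated on the *needle* $y_s$.

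Consider a decoder limited to $R\ge1$ passes and work $\omega$. We enforce these limits on all models, including $L_0$, by halting the decoder when necessary. It *succeeds* on $L_s$ if it evaluates $y_s$. With the same random choices, its runs on $L_s$ and $L_0$ agree until it has chosen a pass containing $y_s$. So it succeeds exactly when its run on $L_0$ evaluates $y_s$.

**Lemma A.3 (crown).** *If $X\subseteq T$ is nonempty and prefix-closed with $w(X)\le k$, there is a random needle model with $Z\ge1/k$ on which the success probability is at most $\omega/c(X)$.*

*Proof.* Extend each leaf $u_i$ of $X$ to a fixed leaf $y_i$ of $T$, and choose $s$ with probability $\pi_X(u_s)$. The set $E$ evaluated on $L_0$ is independent of $s$, and $c(E)\le\omega$ by subadditivity. Success implies $u_s\in E$. Apply Lemma A.2. ∎

**Lemma A.4 (blocks).** *Let $k$ be a positive integer with $w(T^\lambda_h)\ge k$. There is a random needle model with $Z=1/k$ on which the success probability is at most*
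$$\frac{2\omega}{k\lambda(h+1-R)}\quad\text{if }h\ge R,\qquad\text{and at most}\qquad\frac{4\omega}{k\lambda(h+1)}\quad\text{if }\lambda=2\sigma .$$

*Proof.* Take distinct leaves $v_1,\dots,v_k$ of $T_h$. Independently for each $i$, form a chain by setting $u_h=v_i$ and drawing
$$u_j\sim\pi_{T_j(u_{j+1})},\qquad j=h-1,\dots,0 .$$
Each $u_j$ is a leaf of $T_j$. Since $u_{j+1}\in T_{j+1}$, we have $c(T_j(u_{j+1}))>\lambda$. Put $y_i=u_0$, and choose $s$ uniformly and independently.

Let $Q_1,Q_2,\dots$ be the passes of the run on $L_0$, and put $\omega_i=\sum_tc(Q_t(v_i))$. The $v_i$ are incomparable, so $\sum_i\omega_i\le\omega$. Fix $i$. Call $j\in\{0,\dots,h-1\}$ *fast* if $u_{j+1}$ and $u_j$ are evaluated in the same pass, and let $F$ be the number of fast indices.

*Step 1: a fast index requires work.* If pass $t$ evaluates $u_{j+1}$, let $X_j=Q_t\cap T_j(u_{j+1})$. If no pass does, let $X_j=\emptyset$. Condition on the decoder's randomness, the other chains, and $u_h,\dots,u_{j+1}$. This determines $L_0$ at every prefix $v$ with $u_{j+1}\not\preceq v$. The evaluated set is prefix-closed, so the run is determined through the choice of the pass that evaluates $u_{j+1}$. Thus $X_j$ is determined, while $u_j$ still has distribution $\pi_{T_j(u_{j+1})}$. Lemma A.2, applied to the set evaluated after that pass, shows that $j$ is fast with conditional probability at most $c(X_j)/\lambda$. Therefore
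$$\lambda\,\mathbb EF\le\mathbb E\sum_jc(X_j).\tag{2}$$

*Step 2: little work is counted twice.* Suppose $u$ is a leaf of a set $X$ and is the least element of a set $Y$. Counting nodes and leaves gives
$$c(X)+c(Y)=c(X\cup Y)+\sigma.\tag{3}$$
Fix a pass $t$. The indices $j$ with $u_{j+1}\in Q_t$, if any, form an interval $[j_0,j_1]$. Every $j$ with $j_0<j\le j_1$ is fast. For such $j$, the node $u_j$ is a leaf of $X_{j_1}\cup\dots\cup X_j\subseteq T_j$ and is the least element of $X_{j-1}$. Repeated use of (3) gives
$$\sum_{j=j_0}^{j_1}c(X_j)\le c(Q_t(v_i))+\sigma(j_1-j_0).$$
Summing over passes gives $\sum_jc(X_j)\le\omega_i+\sigma F$. Together with (2) and $\lambda\ge2\sigma$, this yields
$$\mathbb EF\le2\,\mathbb E\omega_i/\lambda .$$

*Step 3: reaching the end of the chain.* Let $p_i$ be the probability that $y_i$ is evaluated. On this event, the $h+1$ chain nodes are evaluated in exactly $h+1-F$ distinct passes. This number is at most $R$, so
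$$p_i(h+1-R)\le\mathbb EF\le2\,\mathbb E\omega_i/\lambda .$$
It is also at most $\omega_i/\sigma$, because each such pass contributes at least $\sigma$ to $\omega_i$. For $\lambda=2\sigma$, this gives
$$p_i(h+1)\le\mathbb EF+\mathbb E\omega_i/\sigma\le4\,\mathbb E\omega_i/\lambda .$$
The success probability is $\frac1k\sum_ip_i$, and both claims follow. ∎

**Lemma A.5.** *Let $k\ge1$ and $h\ge R\ge1$ be integers, and put $\rho=4h/(h+1-R)$. There is a random needle model with $Z\ge1/k$ on which the success probability is at most $(1+\rho)\,\omega/\Gamma(k,h)$. For $h=2R$, this is at most $9\omega/\Gamma(k,2R)$.*

*Proof.* Note that $\rho\ge4$. Let $\lambda$ be the smallest block size with $w(T^\lambda_h)\le k$. It exists because $T^\lambda_1$ is empty for large $\lambda$.

- If $\lambda>2\sigma$, put $h'=h$. Then $w(T^{\lambda/2}_h)>k$, and the first bound of Lemma A.4 gives success probability at most $\rho\omega/(k\lambda h')$.
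- If $\lambda=2\sigma$, let $h'\le h$ be least with $w(T^\lambda_{h'})\le k$. If $h'\ge1$, then $w(T^\lambda_{h'-1})>k$, and the second bound gives at most $4\omega/(k\lambda h')\le\rho\omega/(k\lambda h')$.

In either case $c(T^\lambda_{h'})+k\lambda h'\ge\Gamma(k,h)>0$. If $c(T^\lambda_{h'})\ge\Gamma(k,h)/(1+\rho)$, use Lemma A.3 with $X=T^\lambda_{h'}$. Otherwise $k\lambda h'\ge\rho\,\Gamma(k,h)/(1+\rho)$. Then $h'\ge1$, and the model from Lemma A.4 gives the claim. ∎

**Parts (b) and (c).** Put $k=\lfloor1/z\rfloor$, so that $1/z\le2k$. Append to the decoder a pass that evaluates its output. The latency is now at most $\tau'=\tau+\tau_0$, so the decoder uses at most $R=\lfloor\tau'\rfloor$ passes and work $\tau'$. By Lemma A.5, on some needle model with $Z\ge z$ it returns the needle with probability
$$q\le9\tau'/\Gamma(k,2R).$$
On this model $\mathrm{TV}=1-q$ and $\mathrm{KL}=\ln(1/q)$.

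By (1), $q\Lambda(k)\le1+2\tau'+9\tau'\le12\tau'$. Since $\Lambda(1/z)\le2\Lambda(k)$, part (b) follows.

If $\tau\ge\tau_0$, then $\tau'\le2\tau$ and $2R\le4\tau$. Hence $q\le9/A$, where $A=\Gamma(1/z,4\tau)/(4\tau)$. Thus $1/q\ge\max(1,A/9)\ge(1+A)/10$, which is part (c).

**Part (a).** Put $k=\lceil1/z\rceil-1\ge1$, so that $k<1/z\le2k$. Let $\tau$ be the worst-case expected latency over models with $Z\ge z$, which we may assume finite. For a needle model $L$ with $Z\ge1/k$, let $L^\varepsilon$ mix each next-symbol distribution with the uniform one, with weight $\varepsilon>0$. There are finitely many such $L$. So for small $\varepsilon$, every $L^\varepsilon$ has valid mass at least $z$, and its target distribution gives the needle probability $1-o(1)$ as $\varepsilon\to0$.

On $L^\varepsilon$, an unbiased decoder almost surely evaluates its output. To see this, suppose it returns $x$ without evaluating $x$ with positive probability. Replace $L^\varepsilon(\cdot\mid x)$ by the uniform distribution on $\mathcal V$. The keyword $x$ now has probability zero, while $Z>0$ because $N\ge2$. The decoder still returns $x$ with positive probability, a contradiction. In particular, $\tau\ge1$.

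Given access to $L$, simulate the decoder on $L^\varepsilon$ and halt it before its latency exceeds $2\tau$. By Markov's inequality, it evaluates the needle with probability at least $1/2-o(1)$. Apply Lemma A.5 with $R=\lfloor2\tau\rfloor$ and $\omega=2\tau$, and let $\varepsilon\to0$. This gives $\Gamma(k,2R)\le36\tau$. By (1),
$$\Lambda(1/z)\le2\Lambda(k)\le2(1+4\tau+36\tau)\le82\tau .\qquad∎$$

### A.4 Proof of Theorem 4.1

**Upper bounds.** Let $m(v)$ be the number of leaves of $T$ that extend $v$. Fix $1\le h\le\ell$ and a leaf $u_h$ of $T_h$. Given $u_{j+1}\in T_{j+1}$, the values $m(u)$ over leaves $u$ of $X=T_j(u_{j+1})$ sum to at most $m(u_{j+1})$. So some leaf $u_j$ satisfies
$$m(u_j)\le\pi_X(u_j)\,m(u_{j+1})\le\frac{\alpha+2\beta d_j}{\lambda}\,m(u_{j+1}),\qquad d_j=|u_j|-|u_{j+1}|\ge1 .$$
We have $m(u_0)=1$ and $\sum_jd_j\le\ell$. The AM–GM inequality gives $m(u_h)\ge(\lambda/\eta)^h$, where $\eta=\alpha+2\beta\ell/h\ge\sigma$. Hence $w(T_h)\le N(\eta/\lambda)^h$.

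Suppose $D\ge2$ and $D^h\ge2^d$. Choose a block size $\lambda\in[D\eta,2D\eta)$. Then $w(T_h)\le k$, so $c(T_h)\le k(\alpha+2\beta\ell)$ and
$$c(T_h)+k\lambda h\le3Dk(\alpha h+2\beta\ell).\tag{4}$$

For $\Lambda$, take $D=2+\sqrt y$ and $h=\lceil d/\log_2D\rceil$. Since $1\le d\le\ell$, we have $h\le\min(\ell,2d)$. Since $D^2\ge1+y$, we have $h\le1+2d/\log_2(1+y)$. The right side of (4) is at most $6d(2/y+1/\sqrt y)=O(d/\log_2(1+y))$.

For $\Gamma$ with $\beta=0$, apply (4) with $h=\lfloor\tau\rfloor$ and $D=2^{d/h}\le2(2^{2d/\tau}-1)$ if $\tau\le d$. If $\tau>d$, take $h=\lfloor d\rfloor$ and $D=4$, and use $d/\tau\le2^{2d/\tau}-1$.

**Lower bounds.** Put $a=\lfloor\log_2k\rfloor$, $n=\lfloor\log_2N\rfloor-a+1$ and $e=\lfloor(\ell-a)/n\rfloor$. Then $d/2\le n\le2d$ and $e\ge\max(1,\ell/(8d))$.

Start with a complete binary tree of depth $a$. At each leaf, begin a path of $e$ nodes, called a *segment*. The last node of a segment has two children that begin new segments, until there are $n$ tiers of segments. Let $\mathcal S$ be the set of leaves. It has at most $N$ keywords, each of length at most $\ell$. A segment has work $\gamma=\alpha+\beta e\ge1/(8ky)$.

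Take a node of depth at least $a$, together with all its descendants in $s$ consecutive depths of the tree starting from its own. This set has work at least
$$f(s)=\gamma(2^{s/e}-1)/8 .$$
Indeed, if $1\le s\le3e$, its work is at least $\alpha+\beta s\ge\gamma s/(3e)$, and $2^x-1\le7x/3$ on $[0,3]$. If $s>3e$, it contains at least $\lfloor s/e\rfloor-1$ complete tiers, the last of which has at least $2^{s/e}/8$ incomparable segments.

By symmetry, each $T_j$ consists of all nodes up to some depth. The sets $T_j\setminus T_{j+1}$ for $j<h$, together with $T_h$, split the last $ne$ depths into $r=h+1$ possibly empty intervals of lengths $s_0,\dots,s_h$. Then $\lambda\ge f(s_j)$ for $j<h$, and $c(T_h)\ge2^af(s_h)\ge\frac k2f(s_h)$. By convexity,
$$c(T_h)+k\lambda h\ge\frac k2\sum_{j=0}^hf(s_j)\ge\frac{r(2^{n/r}-1)}{128\,y}.\tag{5}$$

The right side decreases in $r$. Put $r_0=n/\log_2(1+y)$. Either $r\ge r_0$, or the right side of (5) is at least $r_0/128$. So $\Lambda(k)\ge\max(1,r_0/128)$, as required. For $\Gamma$ with $\beta=0$, substitute $r\le2\tau$, $n\ge d/2$ and $1/y=k/B$ in (5). ∎

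### A.5 Proof of Theorem 4.2

Put $k=\lfloor1/z\rfloor$ and $h=\lceil(1+\varepsilon)R\rceil-1$. Then $R\le h\le2R$ and $h+1-R\ge\varepsilon R$, so $1+\rho\le9/\varepsilon$ in Lemma A.5. The given decoder succeeds with probability at least $1/2$ on every needle model with $Z\ge1/k$. Hence $\Gamma(k,h)\le18\omega/\varepsilon$.

Run one stage of BRD with beam size $k'=\lceil z^{-1}\ln(1/\delta)\rceil$ and a layout attaining $\Gamma(k',h)$, returning an arbitrary keyword if step 4 fails. The stage uses at most $h+1$ passes and work $\Gamma(k',h)=O(\ln(1/\delta))\,\Gamma(k,h)$. By Section A.1, it returns the winner whenever one of the first $k'$ generations is valid. This fails with probability at most $(1-z)^{k'}\le\delta$, which bounds the total variation error. ∎
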